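\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vol}{vol}

\title[Accessibility of convex bodies]{A short proof of the accessibility of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Collins, Kousha, Kulik, Szarek and \.Zyczkowski showed that every convex body in $\R^d$ is accessible in $d+1$ steps with respect to at most $(2d+1)^d+d$ vectors, chosen according to the body. We prove this in a few lines, with the same constants, using only a simplex of maximal volume and a subdivision of an interval. A separate elementary argument shows that $d$ steps, the least possible number, and at most $10^d/4$ vectors are enough.
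\end{abstract}

\maketitle

\section{Introduction}

This note deals with walks in a convex body $X\subset\R^d$ along finitely many prescribed directions. Informally, $X$ is accessible if some interior point can be reached from everywhere in $X$ by such a walk with a bounded number of steps, each ending in the interior. The notion is due to Collins, Kousha, Kulik, Szarek and \.Zyczkowski \cite{CKKSZ}, who used it to study a hit and run algorithm with fixed directions. Their main result \cite[Theorem 2.2]{CKKSZ} is that $d+1$ steps and $(2d+1)^d+d$ suitable directions always suffice. Their proof, the only earlier one we know of, rests on John's ellipsoid theorem \cite{John} and on a volumetric estimate for coverings of the sphere \cite[Lemma 4.10]{Pisier}.

In Section 2 we give a self-contained proof which needs neither tool. We keep the plan of \cite{CKKSZ}: one step into a small inner set, followed by $d$ coordinate steps. The simplification comes from placing $X$ between two cubes instead of two balls. The cubes are read off from a largest simplex in $X$, and the covering problem becomes one-dimensional. Both devices are known. The vertex exchange in a largest simplex is the classical argument behind Auerbach's lemma (see \cite{LZ, Lassak2} for simplices), and coverings by small parallelotopes were used by Lassak \cite{Lassak1} in Hadwiger's covering problem.

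Section 3 is a complement and is not needed for this proof. There we reduce the number of steps to $d$ and the number of directions to $10^d/4$, and compare these values with simple lower bounds.

\section{Accessibility in $d+1$ steps}

Throughout, $d\ge1$, and a convex body is a compact convex set with nonempty interior. We recall the definition from \cite{CKKSZ}.

{\bf Definition}. Let $X\subset\R^d$ be a convex body and let $\mathbf e=\{e_1,\ldots,e_l\}\subset\R^d$. A {\bf step} leads from a point $x\in X$ to a point
$$
x+\lambda e_i\in\inte X,\qquad\text{where $\lambda\in\R$ and $1\le i\le l$.}
$$
We call $X$ {\bf $k$--accessible} with respect to $\mathbf e$ if there is a point $x_*\in\inte X$ which can be reached from every $x\in X$ in at most $k$ steps.

The definition involves only lines and interior points, so it may be checked in any system of affine coordinates. The following is the main theorem of \cite{CKKSZ}.

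\begin{theorem}\label{main}
Every convex body $X\subset\R^d$ is $(d+1)$--accessible with respect to some set of at most $(2d+1)^d+d$ vectors.
\end{theorem}

\begin{proof}
By compactness, $X$ contains a simplex of maximal volume, and this volume is positive. Choose affine coordinates in which its vertices are $0$ and the standard basis vectors $u_1,\ldots,u_d$. The open cube $Q=(0,1/d)^d$ lies in this simplex. Replacing the vertex $u_i$ by a point $x\in X$ multiplies the volume by $|x_i|$, so $|x_i|\le1$. Thus
$$
Q\subset\inte X\qquad\text{and}\qquad X\subset[-1,1]^d.
$$

Cut $[-1,1]$ into $2d+1$ equal closed intervals. Each has length $2/(2d+1)<1/d$, so it lies in a translate of $(0,1/d)$. Taking products, we cover $X$ by $(2d+1)^d$ translates $e_j+Q$. Let $\mathbf e$ consist of these vectors $e_j$ and of $u_1,\ldots,u_d$.

Given $x\in X$, pick $j$ with $x\in e_j+Q$ and step to $x-e_j\in Q$. Then change the coordinates to $1/(2d)$, one at a time. These $d$ steps along $u_1,\ldots,u_d$ stay in $Q$ and end at its center $x_*$.
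\end{proof}

\section{The number of steps and the number of vectors}

\subsection{Upper bounds}
Better constants are obtained if each step lowers the dimension by one. We shall need a standard covering lemma. It combines an averaging argument of Stein \cite{Stein} with a maximal packing, as is done for instance in the proof of \cite[Proposition 3]{Gorodzha}.

\begin{lemma}\label{cover}
For every convex body $K\subset\R^n$, $n\ge1$, there is a set $W\subset\R^n$ of at most $10^n$ points such that $2K\subset W+\inte K$.
\end{lemma}

\begin{proof}
By Fubini's theorem, the function $z\mapsto\vol(K\cap(z-K))$ has integral $(\vol K)^2$. It vanishes outside $2K$, so at some $z$ its value is at least $2^{-n}\vol K$. The assertion is unaffected by translations of $K$, so we may assume that $z=0$. Then $S=\inte(K\cap(-K))$ is convex and symmetric, and $\vol S\ge2^{-n}\vol K$.

Consider sets $W\subset2K$ for which the translates $w+\frac12S$, $w\in W$, are pairwise disjoint. These translates lie in $\frac52K$, so $W$ has at most $5^n\vol K/\vol S\le10^n$ points. Take such a $W$ with as many points as possible. For every $y\in2K$ the set $y+\frac12S$ then meets some $w+\frac12S$ with $w\in W$, and so $y\in w+S\subset w+\inte K$.
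\end{proof}

\begin{theorem}\label{better}
Every convex body $X\subset\R^d$ is $d$--accessible with respect to some set of at most $10^d/4$ vectors.
\end{theorem}

\begin{proof}
We use induction on $d$. For $d=1$ one vector suffices. For $d\ge2$, choose affine coordinates in which $x_d$ ranges over exactly $[-1,1]$ on $X$, and fix points $p_\pm\in X$ with last coordinate $\pm1$. The hyperplane $H=\{x_d=0\}$ meets $\inte X$. Hence $K=X\cap H$ is a convex body in $H$, and its interior $K^\circ$ relative to $H$ lies in $\inte X$. In particular, every step in $K$ is a step in $X$. Let $W\subset H$ be given by Lemma \ref{cover} for $K$.

Let $x\in X\setminus H$, put $t=|x_d|\in(0,1]$, and let $p\in\{p_+,p_-\}$ lie on the other side of $H$ from $x$. Then $y=(x+tp)/(1+t)$ belongs to $K$, so $2y-w\in K^\circ$ for some $w\in W$. By convexity,
$$
x+t(p-w)=(1-t)y+t(2y-w)\in K^\circ.
$$
Thus every point of $X\setminus K$ is brought into $K$ by one step along one of the vectors $p_\pm-w$, $w\in W$. There are at most $2\cdot10^{d-1}$ of them. By induction, $K$ is $(d-1)$--accessible with respect to at most $10^{d-1}/4$ further vectors. Since $2\cdot10^{d-1}+10^{d-1}/4\le10^d/4$, the theorem follows.
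\end{proof}

The inequality $10^d/4\le(2d+1)^d$ is clear for $d\ge5$ and is checked directly for $d\le4$. Hence Theorem \ref{better} strengthens Theorem \ref{main} in every dimension.

\subsection{Lower bounds}
The second part of the next proposition is the usual example from the theory of illumination (see \cite{BK}).

\begin{proposition}\label{lower}
If a convex body $X\subset\R^d$ is $k$--accessible with respect to $l$ vectors, then $k\ge d$. If $X=[-1,1]^d$, then also $l\ge2^{d-1}$.
\end{proposition}

\begin{proof}
The body $X$ is covered by the finitely many affine subspaces through $x_*$ spanned by at most $k$ of the vectors. Since $\vol X>0$, we get $k\ge d$.

A step along $e$ from a vertex $v$ of the cube is possible only if the vector of signs of the coordinates of $e$ is $v$ or $-v$. So each vector serves at most two of the $2^d$ vertices.
\end{proof}

The bound on $l$ uses the requirement that steps end in $\inte X$, which is part of the definition in \cite{CKKSZ}. If moves within the boundary are allowed, as in the example in \cite[Section 5.1.2]{CKKSZ}, then the $d$ edge directions suffice for the cube. Theorems \ref{main} and \ref{better} hold under either convention.

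\section{Concluding Remarks}

Any set of vectors with respect to which $X$ is accessible, taken with both signs, illuminates $X$: from each boundary point, one of these directions leads into the interior. For illumination alone, a recent preprint of Gorodzha \cite{Gorodzha} shows that $2^{d+O(\log d)}$ directions always suffice. For $d$--accessibility, Section 3 places the number of vectors needed in the worst case between $2^{d-1}$ and $10^d/4$. We have not tried to optimize the base $10$, and we do not know whether $2^{d+o(d)}$ vectors are always enough.

\begin{thebibliography}{9}

\bibitem{BK} K. Bezdek and M. A. Khan, {\it The geometry of homothetic covering and illumination}, arXiv:1602.06040 (2016).

\bibitem{CKKSZ} B. Collins, T. Kousha, R. Kulik, T. Szarek and K. \.Zyczkowski, {\it The accessibility of convex bodies and derandomization of the hit and run algorithm}, J. Convex Anal. 24, no. 3, 903--916 (2017). Numbering as in arXiv:1312.7061.

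\bibitem{Gorodzha} Y. Gorodzha, {\it Fractional illumination and the optimal exponential rate in Hadwiger's covering conjecture}, arXiv:2609.23913 (2026).

\bibitem{John} F. John, {\it Extremum problems with inequalities as subsidiary conditions}, in: Studies and Essays Presented to R. Courant on his 60th Birthday, Interscience, New York, 187--204 (1948).

\bibitem{LZ} J. C. Lagarias and G. M. Ziegler, {\it Bounds for lattice polytopes containing a fixed number of interior points in a sublattice}, Canad. J. Math. 43, 1022--1035 (1991).

\bibitem{Lassak1} M. Lassak, {\it Covering the boundary of a convex set by tiles}, Proc. Amer. Math. Soc. 104, 269--272 (1988).

\bibitem{Lassak2} M. Lassak, {\it Approximation of convex bodies by inscribed simplices of maximum volume}, Beitr. Algebra Geom. 52, 389--394 (2011).

\bibitem{Pisier} G. Pisier, {\it The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, Cambridge (1999).

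\bibitem{Stein} S. K. Stein, {\it The symmetry function in a convex body}, Pacific J. Math. 6, no. 1, 145--148 (1956).

\end{thebibliography}

\end{document}
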